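# The Cost of Corrupting a Data Availability Committee with Binding Bribes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data availability committee (DAC) is secured by the stake that its $N$ nodes lose if they withhold data. Tas and Boneh found the best contract that only punishes. We determine the cost of corruption under arbitrary binding bribes, for every erasure code, optimized over all self-funded interactive contracts that never penalize a compliant node. Nodes are risk-neutral, and each is unbribable with probability $\eta$, independently and unknown to the adversary. Our formula is exact up to a term proportional to the cost of posting on chain, and a one-slot contract attains it.

If $\eta=0$, rewards do not help. If $\eta>0$, they can raise the cost far above the total stake $S$, even when the unbribable nodes are much too few to recover the data. With no Byzantine nodes, negligible posting costs, $\eta\to0$ and $\eta N\to\infty$, the best cost per unit of failure probability at code rate $R$ is $(1/R-1)S$, against $(1-R)S$ for slashing alone. For the two-dimensional Reed–Solomon code of rate $1/4$ with row-column decoding, it is $S$ instead of $S/4$, provided also that $\eta\sqrt N\to\infty$.

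## 1 Introduction

Many Layer 2 systems store their data with a committee instead of on the parent chain. The data is erasure coded, and each of $N$ nodes holds one share. A client that cannot obtain the data complains to a contract, which asks every node to post a *clue* on chain. With a threshold code, any $k$ clues answer the query. Each node has staked $p_s$ coins, and the security of the system is measured by what an adversary must spend to leave a query unanswered.

The contract can treat the stake of a silent node in two ways.

- *Burn it.* Tas and Boneh [14] give the optimal contract among those that pay no rewards. A failure then costs about $(N-k+1)p_s$, counting the stake of the adversary's own nodes. Their adversary is strong: an accepted bribe is binding, and the requested actions may depend on who else accepted.
- *Pay it to the nodes that respond.* For $k=1$, this can force a bribe of order $N^2p_s$, as proposed in [4] and proved by Mouallem, Breidenbach, Eyal and Juels [12]. Their adversary is weaker. It pays for silence, possibly only if the attack succeeds, and the nodes remain free to act.

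A committee whose cost of corruption exceeds its stake could protect more value than it locks up. We ask whether this is possible against binding bribes, and what the limit is.

**The unanimity attack.** At first the answer appears to be no. The adversary offers to cover all losses, and announces that it will attack only if every node signs. A node that refuses cancels the attack, so it never collects a reward. Theorem 1 shows that this attack reduces even interactive contracts with rewards to the bound of [14].

However, the adversary must know exactly how many signatures to expect. Suppose that each node declines all bribes with a small probability $\eta$. Then some nodes refuse in almost every execution, and one further refusal is hard to notice. Each node can therefore hold out for the reward without stopping the attack. The contract pays this reward to fewer than $k$ nodes, but the adversary must pay its equivalent to all of them.

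**Main result.** We allow the adversary to corrupt $f$ nodes in advance, negotiate adaptively, take control of the nodes that sign, and confiscate their rewards. We call a contract *safe* if a compliant node never loses stake. Let $p_w$ be the cost of posting a clue.

> **Theorem (informal).** Suppose that the nodes are risk-neutral, each uncorrupted node is privately and independently unbribable with probability $\eta\in(0,1)$, and $p_w=0$. For every code, the largest expected cost that a safe, self-funded contract can impose on an adversary that causes failure with probability $q$ is exactly $p_s\Phi(q)$. Here $\Phi(q)$ measures how well the unbribable nodes can be hidden in a set of nodes that cannot recover the data. A one-slot contract attains this value.

Theorem 2 is the precise statement, including $p_w>0$. We evaluate $\Phi$ in three cases.

1. *Threshold codes* (Theorem 3). For $k\ge2$ and every attainable $q$,
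$$\Phi(q)=(N-k+1)\max\Big\{q,\ \frac{N-f}{k-1}L(q)\Big\},$$
where $L$ is the Lorenz curve of the number of unbribable nodes. The first term is the value of burning. For fixed $q$, $L(q)$ tends to $q$ as the expected number of unbribable nodes grows, however slowly.
2. *The best code* (Theorem 4). For $f=0$ and in the limit described in the abstract, no code of rate $R$ and no contract, safe or not, can force a cost above $qS(1/R-1)$, where $S=Np_s$. Threshold codes attain this value when $p_w$ is negligible.
3. *Tensor codes* (Theorem 5). For $f=0$ and enough unbribable nodes, the optimal contract rewards only the nodes in the region where decoding gets stuck. For the square code of [1], this gains a factor of four over burning.

The threshold guarantee extends to correlated types, operators of many nodes, finite reservation prices and risk aversion (Theorem 6). If posting is simultaneous, unbribable nodes can even be replaced by ordinary crash faults. This restores the quadratic bound for $k=1$ under binding bribes.

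**Earlier work.** Sharing slashed stake equally among responders is the rule of [12]. Our contracts share it when the query *fails*, and agree with [14] when the query is answered. Kelkar et al. [9] study collusion enforced by smart contracts. They show that whistleblowing cannot stop it in general, and obtain positive results by bounding the colluders' deposits. We place no bound on enforcement. Chung and Liu-Zhang [5] use a collateralized coordination contract to make equivocation risk-free. Marsh and Ranchal-Pedrosa [11] find the optimal externally funded bounty for threshold tasks without deposits. The cost of corruption of slashing in consensus is discussed in [6].

The economic force that we use is classical. Grossman and Hart [7] observed that small shareholders hold out in a takeover, and Bagnoli and Lipman [3] showed that a raider can respond by making them pivotal. Segal [13] and Al-Najjar and Smorodinsky [2] showed that noise makes most agents non-pivotal. In our problem the defender also designs the reward for holding out, and must fund it from the stake. Our contribution is the solution of this design problem, with an attack that matches it against every safe contract.

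**Evaluation.** Take the parameters of [14] and suppose that one uncorrupted node in a thousand is unbribable. With a code of rate about $1/30$, a failure probability of $1/2$ then requires expected bribes of at least 83 million ETH. Burning forces 3 million ETH, and the total stake is 9.6 million ETH.

## 2 Model

**Notation.** We write $[N]=\{1,\dots,N\}$, $h=N-f$, $S=Np_s$ and $p=p_s-p_w>0$. An $\eta$-random subset contains each element independently with probability $\eta$. We study the game that starts when a query reaches the contract. As in [14], cryptography is ideal and every message sent to the contract is included on time.

**Codes.** A code is described by its family $\mathcal F$ of *failing* sets, whose clues do not answer the query. This family is closed under subsets, contains $\emptyset$, and does not contain $[N]$. The *distance* is $d=N-\max_{A\in\mathcal F}|A|$. The *threshold code* has $\mathcal F=\{A:|A|<k\}$ and $d=N-k+1$.

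**Contracts.** A contract is any finite game with perfect recall among the nodes. It may have many rounds, use randomness, and exchange private messages. A node can post only its own clue, at cost $p_w$, and other moves are free. Every node has a *silent* strategy that never posts. The query fails if the set of nodes that posted lies in $\mathcal F$.

At the end, node $i$ receives a transfer $v_i\ge-p_s$. The contract is self-funded, meaning that $\sum_iv_i\le0$. We measure payoffs relative to posting a clue and receiving nothing. Thus the payoff is $w_i=v_i$ if node $i$ posts, and $w_i=v_i+p_w$ otherwise. Consequently,
$$w_i\ge-p\ \text{ for a silent node},\qquad \sum_iw_i\le Np_w. \tag{1}$$
A contract is *safe* if each node has a strategy that guarantees $\mathbb E[w_i]\ge0$, whatever the others do. The contracts in [12] and [14] are safe.

**Environment and the adversary.** The adversary commits to a strategy that is known to the nodes. The game has four stages.

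1. The adversary corrupts a set $B$ of $f$ nodes, possibly at random.
2. An $\eta$-random set $H\subseteq[N]\setminus B$ of nodes is *unbribable*. Each node learns only its own type.
3. The nodes take part in a finite negotiation designed by the adversary. They may talk to it and to each other, and may *sign* agreements with it.
4. The contract is played. The adversary may see other nodes' moves before choosing its own.

Agreements are perfectly enforced. They can restrict the signer's play or hand its node to the adversary. They also specify a payment $b_i\in\mathbb R$ from the adversary, which may be negative. All terms may depend on everything that is observed, including who else signs. A node that does not sign plays freely and has $b_i=0$.

An unbribable node cannot sign. It is otherwise identical to the other nodes, and in particular it is self-interested on chain. A bribable node can therefore copy any strategy of an unbribable one. For $\eta=0$, this model includes the bribes of [14].

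**Payoffs and security.** An uncorrupted node maximizes the expectation of $u_i=w_i+b_i$. We set $u_i=0$ for $i\in B$. The adversary's *cost* is its expected payments plus the expected losses of its own nodes:
$$\mathbb E\Big[\sum_{i\notin B}b_i-\sum_{i\in B}w_i\Big]=\sum_i\mathbb E[u_i]-\sum_i\mathbb E[w_i]. \tag{2}$$

**Definition 1.** For a contract $\mathcal C$, $\mathrm{Cost}_{\mathcal C}(q)$ is the infimum of (2) over all adversaries and all Bayesian Nash equilibria in which the query fails with probability at least $q$. The *cost of corruption* $\mathrm{Cost}^*(q)$ is the supremum of $\mathrm{Cost}_{\mathcal C}(q)$ over all safe contracts.

In [14], the stake of corrupted nodes is not charged to the adversary. Section 5 converts between the two conventions.

## 3 The Optimal Contract

A *sharing rule* $s$ assigns to every failing set $A$ weights $s_i(A)\ge0$, $i\in A$, with sum at most one. Fix $0<\epsilon\le p$. The contract $\mathcal C_s$ gives the nodes one slot to post. If $A$ is the set that posts, the transfers are
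$$
v_i=\begin{cases}
0 & A\notin\mathcal F,\ i\in A,\\
-p_w-\epsilon & A\notin\mathcal F,\ i\notin A,\\
s_i(A)\,p\,(N-|A|) & A\in\mathcal F,\ i\in A,\\
-p_s & A\in\mathcal F,\ i\notin A.
\end{cases}
$$
A node that posts has $w_i\ge0$, and a node that does not has $w_i<0$. Hence $\mathcal C_s$ is safe, and posting is strictly dominant for a node that has not signed. Moreover, $\sum_iw_i\le0$ in every outcome.

The *burning rule* $s=0$ gives the node payoffs of [14]. The *uniform rule* is $s_i(A)=1/|A|$. Neither rule depends on $\eta$, $f$ or $q$.

## 4 Analysis

Section 4.1 treats $\eta=0$, and Section 4.2 gives the general formula. Sections 4.3 and 4.4 evaluate it for specific codes, and Section 4.5 varies the assumptions. All proofs are in the appendices.

### 4.1 When Every Node Is Known to Be Bribable

**Theorem 1.** *If $\eta=0$, then for every code and every $q\in(0,1]$,*
$$pdq\le\mathrm{Cost}^*(q)\le(pd+Np_w)q.$$
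*The burning rule achieves the lower bound.*

Thus, up to posting costs, the contract of [14] remains optimal when rewards, interaction and randomness are allowed. Superlinear staking with a safe contract is impossible against this adversary. From now on, $0<\eta<1$.

### 4.2 The Cost of Corruption for an Arbitrary Code

The adversary cannot silence the nodes that refuse to sign. It can, however, let some of its own nodes respond as decoys, which then absorb part of the reward.

**Definition 2.** A *cover* is a random triple $(B,H,A)$ in which $|B|=f$, the set $H$ is an $\eta$-random subset of $[N]\setminus B$ given $B$, and $H\subseteq A\subseteq[N]$. It is a *$q$-cover* if $\Pr[A\in\mathcal F]\ge q$. The *exposure* of node $i$ in $A$ is
$$\lambda_i(A)=\Pr[i\in H\mid A]/\eta.$$
Let $\Lambda(A)=\max\{1,\max_i\lambda_i(A)\}$, and define
$$\Phi(q)=\min_{q\text{-covers}}\mathbb E\big[\mathbf 1_{A\in\mathcal F}\,(N-|A|)\,\Lambda(A)\big].$$

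The factor $N-|A|$ counts the slashed nodes. The factor $\Lambda(A)$ measures how well the contract can guess an unbribable node from the set of responders. A $q$-cover exists exactly when $q\le q_{\max}:=\max_B\Pr[H\in\mathcal F\mid B]$. Larger failure probabilities cannot occur in equilibrium under any $\mathcal C_s$.

**Theorem 2.** *For every code, every $f<N$, every $\eta\in(0,1)$ and every $0<q\le q_{\max}$,*
$$p\,\Phi(q)\le\mathrm{Cost}^*(q)\le\Big(p+\frac Nd\,p_w\Big)\Phi(q).$$
*The lower bound is achieved by $\mathcal C_s$ for a sharing rule $s$ that may depend on these parameters. In particular, $\mathrm{Cost}^*(q)=p_s\Phi(q)$ when $p_w=0$.*

The theorem follows from two lemmas and the minimax theorem. The first lemma reduces every attack on $\mathcal C_s$ to a cover. For a rule $s$ and a cover $\kappa$, let
$$G(s,\kappa)=\mathbb E\Big[\mathbf 1_{A\in\mathcal F}\,(N-|A|)\Big(1+\sum_{i\in A}s_i(A)\Big(\frac{\mathbf 1_{i\in H}}\eta-1\Big)\Big)\Big]. \tag{3}$$
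The integrand is nonnegative, because the weights sum to at most one.

**Lemma 1.** *Consider any adversary and any equilibrium under $\mathcal C_s$, and let $A$ be the set of nodes that post. Then $\kappa=(B,H,A)$ is a cover, and the adversary's cost is at least $p\,G(s,\kappa)$.*

The second lemma turns every cover into an attack on every contract. Fix a contract. For each $A\subseteq[N]$, choose a Nash equilibrium $\sigma^A$ of the finite game in which the nodes outside $A$ are forced to be silent. Let $w_i(A)$ be the expected payoff of node $i$ under $\sigma^A$.

**Lemma 2.** *For every contract and every $q$-cover, there are an adversary and an equilibrium in which the query fails with probability at least $q$, and the cost is*
$$\mathbb E\sum_i\Big(\frac{\mathbf 1_{i\in H}}\eta-1\Big)w_i(A)=\mathbb E\sum_i(\lambda_i(A)-1)\,w_i(A).$$

**Remark 1.** Mixing a cover with the trivial cover $A=[N]$ shows that $\Phi(q)\le(q/q')\Phi(q')$ for $q\le q'\le q_{\max}$. So a small budget always buys a proportionally small failure probability, as in [14]. What a contract can change is the price of that probability.

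### 4.3 Threshold Codes and the Best Possible Code

Let $J=|H|$, which is binomial with mean $\mu=\eta h$. Its Lorenz curve is
$$L(q)=\min\{\mathbb E[J\mathbf 1_E]/\mu:\ \Pr[E]\ge q\},$$
where the event $E$ may use additional randomness. The minimum is attained by the lowest $q$-quantile of $J$, with ties broken at random. Lemma 3 in Appendix B gives
$$q\Big(1-\sqrt{2\ln(1/q)/\mu}\Big)\le L(q)\le q. \tag{4}$$

**Theorem 3.** *Consider the threshold code with $2\le k\le N$, and let $0<q\le\Pr[J<k]$. Then*
$$\Phi(q)=d\max\Big\{q,\ \frac{h}{k-1}L(q)\Big\}.$$
*The burning rule has cost exactly $pdq$. The uniform rule has cost at least $pdhL(q)/(k-1)$, and this bound holds for all $q$.*

Hence the better of these two rules is optimal among all safe contracts, up to the posting term of Theorem 2. Since $G$ is affine in $s$, burning half and sharing half guarantees $p\Phi(q)/2$ for all $\eta$ and $q$ simultaneously.

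By (4), the gain approaches $h/(k-1)$ once $\mu\gg\ln(1/q)$. This condition does not involve $N$ or $k$. Recovering the data from the unbribable nodes alone would instead require about $k$ of them.

We say that a code has *rate at least $R$* if every set of fewer than $RN$ nodes is failing. This holds when the nodes store equal shares whose total size is at most $1/R$ times the size of the data to be recovered.

**Theorem 4.** *Let $f=0$, fix $R,q\in(0,1)$, and let $N\to\infty$ with $\eta\to0$ and $\eta N\to\infty$.*

1. *For every code of rate at least $R$ and every contract $\mathcal C$, safe or not,*
$$\mathrm{Cost}_{\mathcal C}(q)\le(1+o(1))\,q\,Np_s\,(1/R-1).$$
2. *The threshold code with $k=\lceil RN\rceil$ and the uniform rule has cost at least*
$$(1-o(1))\,q\,Np\,(1/R-1).$$

When $p_w$ is negligible, the optimal price of a failure is therefore the total stake multiplied by the redundancy $1/R-1$. It exceeds the total stake for $R<1/2$.

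### 4.4 Tensor Codes

Data availability sampling uses codes that can be repaired locally [1]. Arrange $N=n^t$ nodes in a $t$-dimensional grid, with a Reed–Solomon code of distance $D$ on every axis-parallel line. The *line decoder* repeatedly completes any line with fewer than $D$ missing symbols. A set $A$ is failing if this decoder cannot complete the grid from $A$. The distance is $D^t$, so burning guarantees a cost of $pD^tq$.

For a failing set $A$, let $Z(A)$ be the set of cells that are still missing when the decoder stops. Let $T(A)$ be the set of cells all $t$ of whose lines meet $Z(A)$. The *targeted rule* is uniform on $A\cap T(A)$, and is zero if this set is empty.

**Theorem 5.** *Let $f=0$, and fix $t\ge2$ and $\delta,q\in(0,1)$. Let $n\to\infty$ with $D/n\to\delta$, $\eta\to0$ and $\eta n\to\infty$. Put $\alpha=\min\{1,t\delta/(t-1)\}$. For the line decoder,*
$$\Phi(q)=(1+o(1))\,qN\,\frac{\alpha^t\delta}{\alpha-\delta}.$$
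*The targeted rule has cost at least $(1-o(1))\,p\,\Phi(q)$.*

For $\delta\le1-1/t$, the gain over the guarantee of burning is $t^t/(t-1)^{t-1}$. The square code of [1] has $t=2$ and $\delta=1/2$, so the cost rises from $qNp/4$ to $qNp$, asymptotically.

The best attack also changes. Erasing a smallest undecodable block would expose the unbribable nodes inside it. The adversary instead erases cells *at random* in a larger block, at a density just above the decoding threshold.

### 4.5 Other Assumptions on the Nodes

Consider the threshold code and a fixed set $B$. For $k\ge2$, let $r=pd/(k-1)$. Under the uniform rule, every responder earns at least $r$ when the query fails.

**Theorem 6.** *Each item below changes the model separately. Its bound holds for every adversary and every equilibrium with failure probability at least $q$. Items (a)–(d) use the uniform rule and $k\ge2$.*

**(a) Correlated types.** *Let $H$ have any distribution. Let $I$ be an independent uniform uncorrupted node, and let $\tau$ be the total variation distance between $H$ and $H\cup\{I\}$. The cost is at least $hr(q-\tau)$.*

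**(b) Operators.** *Let operator $j$ control $n_j$ uncorrupted nodes and be unbribable independently with probability $\eta_j$. Assume that unbribable operators post all their clues. For any set $Q$ of operators with $\eta_j>0$, the cost is at least*
$$rq\Big(\sum_{j\in Q}n_j-\sqrt{2\ln(1/q)\sum_{j\in Q}n_j^2/\eta_j}\Big).$$

**(c) Finite prices.** *Let the nodes in $H$ be able to sign, at a private disutility $c>0$. The cost is at least $h\min\{c,r\}L(q)$.*

**(d) Risk aversion.** *Let the nodes maximize $\mathbb E[U(u_i)]$ for a continuous, concave, strictly increasing $U$. The cost is at least $h\psi(L(q))$, where $\psi(x)=U^{-1}((1-x)U(0)+xU(r))$.*

**(e) Crash faults.** *Let every uncorrupted node be bribable, and let the nodes in $H$ have crashed, so that they send nothing during the game. Assume that crashes are observable only through this silence, and that all posting decisions are simultaneous. For $1\le k<N$, use the uniform-rule contract for threshold $k+1$. The cost is at least*
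$$ph\Big((1-\eta)\frac{N-k}{k}L(q)-\eta\Big).$$

For example, if $|H|$ is uniform on $\{0,\dots,M-1\}$ with $M\le h$, and $H$ is uniform given its size, then $\tau=1/M$ in (a). In (e), no node is trusted at all. For $k=1$, $f=0$, fixed $q$, $\eta\to0$ and $\mu\to\infty$, the bound is $(1-o(1))qN^2p$.

## 5 Evaluation

We use the values of [14]: $N=300{,}000$, $f=100{,}000$, $p_s=32$ ETH and $p_w=0.0226$ ETH. We take $\eta=10^{-3}$, so that $\mu=200$. For the codes below, the two sides of Theorem 2 differ by less than $0.11\%$.

To compare with [14], we count only bribes. If the failure probability is $q$, the corrupted nodes lose at most $f(pq+\epsilon)$ in expectation. We subtract this amount and let $\epsilon\to0$. Burning then gives $(d-f)pq$, which is the risk-neutral bound of [14]. For the uniform rule we use Theorem 3 and (4).

| $k-1$ | Burning, $q=10^{-3}$ | Uniform, $q=10^{-3}$ | Burning, $q=1/2$ | Uniform, $q=1/2$ |
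|---|---|---|---|---|
| $100{,}000$ | $3.2\cdot10^3$ | $\ge6.2\cdot10^3$ | $1.6\cdot10^6$ | $\ge4.2\cdot10^6$ |
| $10{,}000$ | $6.1\cdot10^3$ | $\ge1.3\cdot10^5$ | $3.0\cdot10^6$ | $\ge8.3\cdot10^7$ |
| $1{,}000$ | $6.4\cdot10^3$ | $\ge1.4\cdot10^6$ | $3.2\cdot10^6$ | $\ge8.7\cdot10^8$ |

*Table 1. Expected bribes, in ETH, needed for failure probability $q$. The total stake is $9.6\cdot10^6$ ETH.*

Under burning, additional storage soon stops improving security. Under sharing, security keeps growing roughly in proportion to storage.

## 6 Discussion and Future Work

**Assumptions that matter.** The adversary must not be able to corrupt or censor the nodes that refuse after it has identified them. The committee must also be fixed. Seats that the adversary can acquire at face value count towards $f$, and the gain $h/(k-1)$ vanishes when $f$ reaches $d$.

**Large operators.** Theorem 6(b) assumes that unbribable operators post all their clues. A self-interested operator might instead withhold some clues to trigger a reward on the others, much as divisible holdings weaken free riding in takeovers [8]. We do not know the optimal contract for such operators.

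**The client.** We have analyzed only the on-chain stage. As in [14], a dispute may put $N$ clues on chain, and the client must be willing to start it. Obtaining the same cost of corruption with fewer posted clues remains open.

**Other committees.** The proofs use only a family of failing sets and the contract's ability to identify who failed to act. Theorem 2 therefore also applies to other services with this structure, such as the on-chain delivery of threshold signature shares.

## References

1. Al-Bassam, M., Sonnino, A., Buterin, V., Khoffi, I.: Fraud and data availability proofs: Detecting invalid blocks in light clients. Financial Cryptography (2021)
2. Al-Najjar, N., Smorodinsky, R.: Pivotal players and the characterization of influence. Journal of Economic Theory 92 (2000)
3. Bagnoli, M., Lipman, B.: Successful takeovers without exclusion. Review of Financial Studies 1 (1988)
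4. Breidenbach, L., et al.: Chainlink 2.0: Next steps in the evolution of decentralized oracle networks. Whitepaper (2021)
5. Chung, H., Liu-Zhang, C.-D.: Too late to slash: Coordinating a risk-free equivocation attack. arXiv:2609.30509 (2026)
6. Deb, S., Raynor, R., Kannan, S.: STAKESURE: Proof of stake mechanisms with strong cryptoeconomic safety. arXiv:2401.05797 (2024)
7. Grossman, S., Hart, O.: Takeover bids, the free-rider problem, and the theory of the corporation. Bell Journal of Economics 11 (1980)
8. Holmström, B., Nalebuff, B.: To the raider goes the surplus? A reexamination of the free-rider problem. Journal of Economics & Management Strategy 1 (1992)
9. Kelkar, M., Ganesh, A., Partap, A., Bonneau, J., Weinberg, S.M.: Breaking Omertà: On threshold cryptography, smart collusion, and whistleblowing. Cryptology ePrint Archive 2025/1582 (2025)
10. Loomis, L., Whitney, H.: An inequality related to the isoperimetric inequality. Bulletin of the AMS 55 (1949)
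11. Marsh, B., Ranchal-Pedrosa, A.: Slack and budget breaking in threshold team production. arXiv:2607.06197 (2026)
12. Mouallem, M., Breidenbach, L., Eyal, I., Juels, A.: Resilient alerting protocols for blockchains. arXiv:2602.10892 (2026)
13. Segal, I.: Contracting with externalities. Quarterly Journal of Economics 114 (1999)
14. Tas, E.N., Boneh, D.: Cryptoeconomic security for data availability committees. arXiv:2208.02999 (2022)

## A Proofs of Lemmas 1 and 2, and Theorems 1 and 2

We use the following properties of the payoffs $w_i(A)$. By (1), $\sum_iw_i(A)\le Np_w$. Also $w_i(A)\ge-p$ for every $i$, since each node is either silent or could become silent. If the contract is safe, then $w_i(A)\ge0$ for $i\in A$.

*Proof of Theorem 1.* Under the burning rule, every uncorrupted node can refuse and post, so $\mathbb E[u_i]\ge0$. We have $\sum_iw_i\le0$ always, and $\sum_iw_i\le-pd$ on failure. By (2), the cost is at least $pdq$.

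Now take any safe contract and a failing set $A_0$ of size $N-d$. The adversary asks each uncorrupted node to hand over control, in return for the fixed total payoff $u_i=w_i([N])$. If all sign, it announces $A=A_0$ with probability $q$ and $A=[N]$ otherwise. If anyone refuses, it announces $A=[N]$. All nodes then follow $\sigma^A$.

A node that refuses obtains at most $w_i([N])$, so signing is an equilibrium. Since $w_i([N])\ge0$ for $i\in B$, the cost (2) is at most
$$q\Big(\sum_iw_i([N])-\sum_iw_i(A_0)\Big)\le q(Np_w+pd).\qquad\square$$

*Proof of Lemma 1.* For a node that has not signed, posting gives a nonnegative payoff and not posting gives a negative one. Hence every unbribable node posts with probability one in equilibrium. So $H\subseteq A$, and $(B,H,A)$ is a cover.

Fix $i$ with $\Pr[i\notin B]>0$. Given $i\notin B$, the type of $i$ is independent of $B$, the other types, and all other randomness. A bribable node $i$ that copies its unbribable strategy therefore obtains exactly $\mathbb E[w_i\mid i\in H]$. In equilibrium, both types obtain at least this amount. Since $\Pr[i\in H]=\eta\Pr[i\notin B]$,
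$$\mathbb E[u_i]\ge\Pr[i\notin B]\;\mathbb E[w_i\mid i\in H]=\mathbb E[w_i\mathbf 1_{i\in H}]/\eta.$$
The outer inequality is trivial if $\Pr[i\notin B]=0$. By (2), the cost is at least
$$\mathbb E\Big[\frac1\eta\sum_{i\in H}w_i-\sum_iw_i\Big].$$
If $A\notin\mathcal F$, the first sum is zero and the second is nonpositive. If $A\in\mathcal F$, the expression in brackets equals
$$p(N-|A|)\Big(\frac1\eta\sum_{i\in H}s_i(A)+1-\sum_{i\in A}s_i(A)\Big),$$
which is $p$ times the integrand of (3). $\square$

*Proof of Lemma 2.* Let $o_i=\mathbb E[w_i(A)\mid i\in H]$ under the cover. Nodes that are always corrupted need no such value. The adversary proceeds as follows.

1. It privately draws $B$ as in the cover.
2. It makes simultaneous offers. Node $i$ is asked to hand over control in return for $b_i=o_i-w_i$, so that $u_i=o_i$.
3. It observes the set $H'$ of uncorrupted nodes that refuse. It draws $A$ from the conditional law of the cover given $B$ and $H=H'$, and announces $A$. This law is defined for every $H'$, because $0<\eta<1$.
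4. It keeps the nodes outside $A$ silent, all of which it controls. Its nodes in $A$ follow $\sigma^A$.

Consider the profile in which bribable nodes sign and all nodes that refuse follow $\sigma^A$. After the announcement, a node $i$ that refused belongs to $A$ and faces $\sigma^A_{-i}$. Following $\sigma^A$ is then a best response, with value $w_i(A)$.

Suppose that a bribable node $i$ refuses. The adversary then sees $H\cup\{i\}$. By independence, the law of $(B,H\cup\{i\})$ given $i\notin B\cup H$ equals the law of $(B,H)$ given $i\in H$. So refusing yields at most $o_i$, and the profile is an equilibrium. An arbitrarily small addition to each offer would make signing strictly better.

In this equilibrium, $(B,H,A)$ has the law of the cover. Only nodes in $A$ post, so the query fails whenever $A\in\mathcal F$. Finally,
$$\mathbb E[u_i]=\Pr[i\notin B]\,o_i=\mathbb E[\mathbf 1_{i\in H}w_i(A)]/\eta.$$
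Substituting in (2) gives the first formula, and conditioning on $A$ gives the second. $\square$

*Proof of Theorem 2.* The sharing rules form a polytope. The laws of $q$-covers also form a nonempty polytope, since they are defined by $H\subseteq A$, $\Pr[A\in\mathcal F]\ge q$ and the linear equations
$$\Pr[B,H]=\Pr[B]\,\eta^{|H|}(1-\eta)^{h-|H|},\qquad H\subseteq[N]\setminus B.$$
The function $G$ is affine in each argument. For a fixed cover, the best rule puts all weight on a node of largest exposure if that exposure exceeds one, and burns otherwise. Hence
$$\max_sG(s,\kappa)=\mathbb E[\mathbf 1_{A\in\mathcal F}(N-|A|)\Lambda(A)]. \tag{5}$$
By the minimax theorem, the minimum defining $\Phi(q)$ is attained, and some rule $s$ has $G(s,\kappa)\ge\Phi(q)$ for every $q$-cover $\kappa$. Lemma 1 gives $\mathrm{Cost}_{\mathcal C_s}(q)\ge p\Phi(q)$.

For the upper bound, take any safe contract and an optimal $q$-cover. Replace every non-failing value of $A$ by $[N]$. This changes neither the probabilities nor the exposures of failing sets. For each $A$, writing $\Lambda=\Lambda(A)$,
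$$
\begin{aligned}
\sum_i(\lambda_i(A)-1)w_i(A)&=(\Lambda-1)\sum_iw_i(A)-\sum_i(\Lambda-\lambda_i(A))w_i(A)\\
&\le(\Lambda-1)Np_w+\Lambda\,p\,(N-|A|).
\end{aligned}
$$
Here we used $w_i(A)\ge0$ for $i\in A$, and $\lambda_i(A)=0$ and $w_i(A)\ge-p$ for $i\notin A$. By Lemma 2, the cost is at most $p\Phi(q)+Np_w\,\mathbb E[\Lambda-1]$.

For every $i$, we have $\Pr[A=[N]]\,\lambda_i([N])\le\Pr[i\in H]/\eta\le1$. Thus $\mathbb E[\mathbf 1_{A=[N]}\Lambda]\le1$. Since $N-|A|\ge d$ for failing sets,
$$\mathbb E[\Lambda-1]\le\mathbb E[\mathbf 1_{A\in\mathcal F}\Lambda]\le\Phi(q)/d.\qquad\square$$

## B Proofs of Theorems 3 and 4

We first record a standard lower-tail estimate.

**Lemma 3.** *Let $X=\sum_ja_j\xi_j$, where $a_j\ge0$ and the $\xi_j$ are independent Bernoulli variables with means $\eta_j$. Let $V=\sum_ja_j^2\eta_j$. If $\Pr[E]\ge q>0$, then*
$$\mathbb E[X\mathbf 1_E]\ge q\big(\mathbb E[X]-\sqrt{2V\ln(1/q)}\big).$$

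*Proof.* Since $X\ge0$, we may shrink $E$ with an independent coin so that $\Pr[E]=q$. For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Together with Jensen's inequality, this gives, for every $\theta>0$,
$$q\,e^{-\theta\,\mathbb E[X\mid E]}\le\mathbb E[e^{-\theta X}]\le e^{-\theta\,\mathbb E[X]+\theta^2V/2}.$$
Thus $\mathbb E[X\mid E]\ge\mathbb E[X]-\theta V/2-\ln(1/q)/\theta$. Optimizing over $\theta$ proves the claim. $\square$

Taking $X=J$ proves the left side of (4). The right side follows by taking $E$ independent of $J$.

*Proof of Theorem 3.* Let $\kappa$ be a $q$-cover. For the burning rule, $G(0,\kappa)\ge dq$. For the uniform rule and a nonempty failing set $A$, the integrand of (3) is
$$\frac{(N-|A|)J}{\eta|A|}\ge\frac{dJ}{\eta(k-1)}.$$
The lower bound also holds for $A=\emptyset$, where $J=0$. Hence
$$G(s,\kappa)\ge\frac{d\,\mu L(q)}{\eta(k-1)}=\frac{dhL(q)}{k-1}.$$
Lemma 1 gives the lower bounds on the costs of the two rules, and (5) gives the lower bound on $\Phi$.

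Conversely, choose $B$ uniformly. Let $E$ be the lowest $q$-quantile event of $J$, with ties broken by an independent coin. Since $q\le\Pr[J<k]$, we have $J\le k-1$ on $E$. On $E$, let $A$ be a uniform set of size $k-1$ containing $H$. Otherwise, let $A=[N]$.

This cover is invariant under permutations of $[N]$. Therefore, for every failing $A$ in its support and every $i\in A$,
$$\lambda_i(A)=\frac{\mathbb E[J\mid E]}{\eta(k-1)}=\frac{hL(q)}{q(k-1)}.$$
Substituting in Definition 2 gives the matching upper bound on $\Phi$.

Finally, apply Lemma 2 to this cover and the burning rule. All nodes in $A$ post and obtain zero. With probability $q$, the other $d$ nodes obtain $-p$ each. The cost is exactly $pdq$. $\square$

The next lemma supplies the attacks for Theorems 4 and 5.

**Lemma 4.** *Let $f=0$, $T\subseteq[N]$ and $\eta\le x<1$. Let $A_x$ consist of all nodes outside $T$ and an $x$-random subset of $T$. Suppose that $\beta=\Pr[A_x\in\mathcal F]\ge q>0$. Then*
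$$\Phi(q)\le\frac q\beta\,|T|\,\frac{1-x}x.$$
*If $T=[N]$, then every contract $\mathcal C$, safe or not, has*
$$\mathrm{Cost}_{\mathcal C}(q)\le\frac q\beta\,S\,\frac{1-x}x.$$

*Proof.* Obtain $H$ from $A_x$ by independently keeping each node of $A_x\cap T$ with probability $\eta/x$, and each node outside $T$ with probability $\eta$. Then $H$ is $\eta$-random. Using an independent coin, set $A=A_x$ with probability $q/\beta$, and $A=[N]$ otherwise. This is a $q$-cover.

In a failing set $A$, the exposure is $1/x$ on $A\cap T$ and $1$ outside $T$. So $\Lambda(A)\le1/x$. Also $\mathbb E[N-|A|]=(q/\beta)|T|(1-x)$. This proves the first claim.

Now let $T=[N]$ and apply Lemma 2. When the coin selects $[N]$, the contribution to the cost is zero, because $\mathbf 1_{i\in H}/\eta-1$ has mean zero. The cost is therefore
$$\frac q\beta\,\mathbb E\sum_i\Big(\frac{\mathbf 1_{i\in A_x}}x-1\Big)w_i(A_x)=\frac q\beta\,\mathbb E\sum_i\Big(\frac{\mathbf 1_{i\in A_x}}x-1\Big)\big(w_i(A_x)+p\big).$$
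The equality holds because $\mathbf 1_{i\in A_x}/x-1$ also has mean zero. The numbers $w_i(A_x)+p$ are nonnegative and sum to at most $Np_w+Np=S$. Their coefficients are at most $1/x-1$, which proves the second claim. $\square$

*Proof of Theorem 4.* For part 1, apply Lemma 4 with $T=[N]$ and $x=R-N^{-1/3}$. For large $N$ we have $\eta\le x$. By Hoeffding's inequality, $\beta\ge\Pr[|A_x|<RN]=1-o(1)$.

For part 2, note that $d\ge(1-R)N$, $k-1\le RN$ and $h=N$. Since $\mu\to\infty$, (4) gives $L(q)=(1-o(1))q$. The claim follows from Theorem 3. $\square$

## C Proof of Theorem 5

Call a nonempty set $Z$ of cells a *stopping set* if every line meets it in either zero or at least $D$ cells. The decoder fails exactly when the missing cells contain a stopping set, and $Z(A)$ is such a set.

We use the Loomis–Whitney inequality [10]. It states that every finite $T\subseteq\mathbb Z^t$ satisfies $|T|^{t-1}\le\prod_{j=1}^t|\pi_jT|$, where $\pi_j$ deletes coordinate $j$.

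**Lower bound.** Let $A$ be failing, and write $Z=Z(A)$, $T=T(A)$ and $a=|T|^{1/t}\le n$. In each direction, at most $|Z|/D$ lines meet $Z$. Every cell of $T$ lies on such a line, so $|\pi_jT|\le|Z|/D$. The Loomis–Whitney inequality gives
$$|Z|\ge D\,a^{t-1}. \tag{6}$$
Since $Z\subseteq T$, it follows that $a\ge D$ and $|T|\ge|Z|\ge D^t$. A subcube of side $D$ is a stopping set, so the distance is indeed $D^t$.

The set $T$ is determined by which lines meet $Z$. It therefore has at most $2^{tn^{t-1}}$ possible values. Fix $\gamma\in(0,1)$. By the Chernoff bound and a union bound, all possible sets $T$ satisfy
$$|H\cap T|\ge(1-\gamma)\eta|T|, \tag{7}$$
except with probability $2^{tn^{t-1}}\exp(-\gamma^2\eta D^t/2)$. This probability is $o(1)$, because $\eta n\to\infty$.

Take any $q$-cover. With probability at least $q-o(1)$, the set $A$ is failing and (7) holds. In this case $A\cap T$ contains $H\cap T$ and is nonempty. Moreover $|A\cap T|\le|T|-|Z|$, so (6) implies $a>D$. For the targeted rule, the integrand of (3) is then
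$$(N-|A|)\,\frac{|H\cap T|}{\eta\,|A\cap T|}\ \ge\ (1-\gamma)\frac{|Z|\,|T|}{|T|-|Z|}\ \ge\ (1-\gamma)\frac{a^tD}{a-D}.$$
The last step uses (6) and the fact that the middle expression increases with $|Z|$.

On $(D,n]$, the function $a^tD/(a-D)$ is minimized at $a=\min\{n,tD/(t-1)\}$. Its minimum is $(1+o(1))N\alpha^t\delta/(\alpha-\delta)$. The integrand of (3) is nonnegative in all other cases, so
$$G(s,\kappa)\ge(1-\gamma-o(1))\,qN\,\frac{\alpha^t\delta}{\alpha-\delta}.$$
Since $\gamma$ is arbitrary, Lemma 1 and (5) give the lower bounds on the cost and on $\Phi$.

**Upper bound.** Let $T$ be a subcube of side $\lceil\alpha n\rceil$. Put $x=1-(1+\gamma)\delta/\alpha$, where $\gamma>0$ is small enough that $x>0$. For large $n$ we have $\eta\le x$.

On each line that meets $T$, the number of cells missing from $A_x$ is binomial with mean at least $(1+\gamma)\delta n$. By the Chernoff bound and a union bound over at most $tn^{t-1}$ lines, all these numbers are at least $D$ with probability $1-o(1)$. The other lines have no missing cells. The missing cells then form a stopping set, so $\beta=1-o(1)$. Lemma 4 gives
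$$\Phi(q)\le(1+o(1))\,qN\alpha^t\,\frac{(1+\gamma)\delta}{\alpha-(1+\gamma)\delta}.$$
Letting $\gamma\to0$ completes the proof. $\square$

## D Proof of Theorem 6

Let $F$ be the event that the query fails. In (a)–(d), we have $\sum_iw_i\le0$. By (2), the cost is at least the sum of the expected monetary payoffs of the uncorrupted players. A node that posts without signing obtains at least $r\mathbf 1_F$.

In (c)–(e), let $\pi_i=\Pr[F\mid i\in H]$. Then
$$\sum_{i\notin B}\pi_i=\mathbb E[J\mathbf 1_F]/\eta\ge hL(q). \tag{8}$$

**(a)** Unbribable nodes post on the equilibrium path. We may therefore redefine their strategies to post everywhere, without changing the outcome. Let $\varphi(K)\in[0,1]$ be the failure probability when exactly the nodes in $K$ use their unbribable strategies, and the other uncorrupted nodes use their bribable strategies. Then $\mathbb E[\varphi(H)]\ge q$.

Node $i$ could use its unbribable strategy regardless of its type. Hence $\mathbb E[u_i]\ge r\,\mathbb E[\varphi(H\cup\{i\})]$. Summing over $i$ bounds the cost below by
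$$hr\,\mathbb E[\varphi(H\cup\{I\})]\ge hr(q-\tau).$$

**(b)** Let $\xi_j$ indicate that operator $j$ is unbribable. By imitation and independence, an operator $j\in Q$ has expected payoff at least
$$rn_j\Pr[F\mid\xi_j=1]=r\,\mathbb E[\mathbf 1_F\,n_j\xi_j/\eta_j].$$
Every other operator can guarantee zero. Apply Lemma 3 with $a_j=n_j/\eta_j$ for $j\in Q$.

**(c)** Condition on $i\in H$, and let $E$ be the event that node $i$ signs. Outside $E$, it posts and obtains at least $r\mathbf 1_F$.

The node could deviate at the first point where it would sign, by refusing from then on and posting. This leaves its payoff outside $E$ unchanged, and yields at least zero on $E$. In equilibrium, therefore, $\mathbb E[(u_i-c)\mathbf 1_E\mid i\in H]\ge0$. Its expected monetary payoff is thus at least
$$c\Pr[E\mid i\in H]+r\Pr[F\setminus E\mid i\in H]\ge\min\{c,r\}\,\pi_i.$$
The other type can copy this strategy without incurring the disutility, so it earns at least as much. Now sum over $i$ and use (8).

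**(d)** Unbribable nodes still post. By imitation, both types of node $i$ have expected utility at least $(1-\pi_i)U(0)+\pi_iU(r)$. By concavity of $U$, we get $\mathbb E[u_i]\ge\psi(\pi_i)$. The function $\psi$ is convex and increasing. Jensen's inequality and (8) give $\sum_{i\notin B}\psi(\pi_i)\ge h\psi(L(q))$.

**(e)** A live node $i$ can remain silent during the negotiation and then post. Since posting is simultaneous, the other nodes behave exactly as if $i$ had crashed. With probability $\pi_i$, at most $k-1$ of them post. Then at most $k$ nodes post in total, and $i$ receives at least $p(N-k)/k$. In every other case it receives at least zero. By (8),
$$\sum_{i\notin B}\mathbb E[u_i\mathbf 1_{i\notin H}]\ge(1-\eta)\,\frac{p(N-k)}k\,hL(q).$$

Crashed nodes exchange no payments with the adversary. The cost therefore equals
$$\sum_{i\notin B}\mathbb E[u_i\mathbf 1_{i\notin H}]-\mathbb E\sum_{i\notin H}w_i.$$
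Finally, $\sum_{i\notin H}w_i\le-\sum_{i\in H}w_i\le pJ$, and $\mathbb E[J]=\eta h$. Combining these bounds proves the claim. $\square$
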